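# Visible Points and the Solvability of Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, with $0\notin C$, and let $E$ be the part of $C$ visible from the origin. We determine the sets $C$ on which the condition $\langle Tx,J^{-1}(Jx-\beta Tx)\rangle\ge0$ forces the variational inequality for $T$ to have a solution. For operators with $J-\beta T$ compact, the exact requirement is that no path in $E$ tends to infinity. For continuous operators, it is that every path in $E$ has a cluster point, and this makes $C$ boundedly compact. A third criterion is obtained for continuous monotone operators with $\langle Tx,x\rangle\ge0$. The three criteria are distinct, and none of them implies that $E$ is bounded. The first two give the exact range of validity of existence assertions of Fan and of Gao and Zhou.

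**Keywords:** variational inequalities; generalized projection; visible points; fixed point property

**Classification:** AMS(2020) 47J20; 47H10; 52A07

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. Given $T:C\to X^*$, we write $VI(C,T)$ for the set of points $x\in C$ that satisfy the variational inequality

$$\langle Tx,y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1}$$

A mapping is called compact if it is continuous and sends bounded sets to relatively compact sets. The set $C$ is boundedly compact if its closed bounded subsets are compact. Whenever the normalized duality mapping $J$ occurs, $X$ is uniformly convex and uniformly smooth, and $\beta>0$ is fixed.

Fan [1] studied a Mann iteration for (1) under the conditions

$$\langle Tx,J^{-1}(Jx-\beta Tx)\rangle\ge0,\quad\forall\,x\in C,\tag{2}$$

$$\langle Tx,y\rangle\le0,\quad\forall\,x\in C,\ y\in VI(C,T).\tag{3}$$

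In the form quoted by Gao and Zhou [2], Fan's theorem includes the following existence statement.

**Assertion A** If (2) and (3) hold and $J-\beta T$ is compact, then $VI(C,T)\ne\emptyset$.

Gao and Zhou asked whether continuity can replace compactness, and they proposed a shrinking projection method for that purpose. The first step of their proof applies Assertion A to operators that are only continuous.

When $0\in C$, existence is immediate. Indeed, strict monotonicity of $J$ gives $\langle Tx,x-J^{-1}(Jx-\beta Tx)\rangle>0$ unless $Tx=0$. Hence (2) implies

$$\langle Tx,x\rangle\ge0,\quad\forall\,x\in C,\tag{4}$$

with equality only where $Tx=0$. So the origin is a solution.

When $0\notin C$, Assertion A can fail even in the Euclidean plane. Take $\beta=1$ and

$$C=\{(1,t):t\in\mathbb R\},\qquad T(1,t)=\frac{(1-t,\,1)}{1+(1-t)^2}.$$

Then $\langle Tx,x\rangle=\|Tx\|^2$, so (2) holds. The second coordinate of $T$ never vanishes, so there is no solution and (3) is vacuous.

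**Question** On which sets $C$ does (2) force (1) to have a solution, and how does the answer change when compactness is weakened to continuity?

We answer both parts completely. Our subject is existence, and we do not examine the convergence of the iterations when a solution is known to exist. Except in Corollary 1, we assume from now on that $0\notin C$. The set of points of $C$ visible from the origin, in the terminology of [3], is

$$E=\{x\in C: tx\notin C\text{ for }0\le t<1\}.$$

A *path* is a continuous mapping $\gamma$ defined on $[0,\infty)$. A *cluster point* of $\gamma$ is a norm limit in $X$ of a sequence $\gamma(t_n)$ with $t_n\to\infty$. Consider the following conditions.

**(E1)** Every path in $E$ has a cluster point.

**(E2)** No path $\gamma$ in $E$ satisfies $\|\gamma(t)\|\to\infty$.

**(E3)** If $x_n\in E$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d$ weakly, then $[0,\infty)d$ meets $C$.

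Theorems 1, 2 and 3 show that these are the exact conditions for solvability under (4) when, respectively, $T$ is continuous, $J-\beta T$ is compact, and $T$ is continuous and monotone. Theorem 1 holds in every Banach space, and the other two in uniformly convex and uniformly smooth spaces. In the latter spaces, the first two criteria are unchanged if (4) is replaced by (2).

Without a sign condition, the corresponding fixed point questions are classical. Klee [4] proved that a convex set in a normed space has the fixed point property for continuous mappings only if it is compact. Lin and Sternfeld [5] extended this to Lipschitz mappings. Ray [6] proved that boundedness is necessary for nonexpansive mappings of closed convex sets in Hilbert space.

On unbounded sets, existence is usually proved by excluding an unbounded "exceptional family" of solutions of regularized problems [7,8]. That argument shows that boundedness of $E$ suffices in the compact case. It cannot cover all admissible operators when $E$ is unbounded (Remark 2), whereas Theorem 2 can (Example 3).

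Several ideas below come from earlier work. The shift along a path is Klee's [4]. The cut-off argument is standard in Leray–Schauder theory [9], and connected sets of solutions of auxiliary problems were used by Eaves [10]. Weighted sums of projections appear in Sine's proof [11] of Ray's theorem. We have not found the three characterizations in the literature.

In a uniformly convex and uniformly smooth space, $J$ is a homogeneous, strictly monotone homeomorphism of $X$ onto $X^*$. For $\phi\in X^*$, the generalized projection $\pi_C\phi$ is the unique minimizer of $\|x\|^2-2\langle\phi,x\rangle$ on $C$. We use three of its properties [12,13]:

(i) $\pi_C:X^*\to C$ is continuous;

(ii) a point $x\in C$ equals $\pi_C\phi$ if and only if $\langle Jx-\phi,y-x\rangle\ge0$ for all $y\in C$;

(iii) $x\in VI(C,T)$ if and only if $x=\pi_C(Jx-\beta Tx)$.

Visibility enters through the following observation, which is checked by testing with $tx$ for $0\le t<1$:

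$$\text{if }x\text{ minimizes }\phi\in X^*\text{ on }C\text{ and }\langle\phi,x\rangle>0,\text{ then }x\in E.\tag{5}$$

Let $K=\{sx:s>0,\ x\in C\}$. For $x\in K$ put

$$\mu(x)=\max\{s>0:x/s\in C\},\qquad Rx=x/\mu(x).$$

The maximum exists because $C$ is closed and $s\le\|x\|/\operatorname{dist}(0,C)$. We have $\mu\ge1$ on $C$, $E=\{x\in K:\mu(x)=1\}$ and $R(K)=E$.

**Lemma 1** The function $\mu$ is upper semicontinuous on $K$. For $y_1,\dots,y_m\in K$, the mapping $a\mapsto R(\sum_i a_iy_i)$ is continuous on the simplex $\{a\in\mathbb R^m:a_i\ge0,\ \sum_i a_i=1\}$.

**Proof** If $x_n\to x$ in $K$, then $\{\mu(x_n)\}$ is bounded. Each positive cluster value $s$ satisfies $x/s\in C$, so $s\le\mu(x)$. This proves upper semicontinuity.

Since $sC+s'C=(s+s')C$ for $s,s'>0$, the set $K$ is convex and $\mu$ is superadditive. It is also positively homogeneous. Let $a^n\to a$ in the simplex and let $0<\varepsilon<1$. For large $n$ we have $a_i^n\ge(1-\varepsilon)a_i$ for every $i$, and therefore

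$$\mu\Big(\sum_i a_i^ny_i\Big)\ge(1-\varepsilon)\,\mu\Big(\sum_i a_iy_i\Big).$$

Thus $a\mapsto\mu(\sum_i a_iy_i)$ is also lower semicontinuous. As it is positive, the conclusion follows. ∎

In particular, $R$ maps polygonal paths in $K$ to paths in $E$.

**Lemma 2** Assume (E2). Let $H:[0,1]\times C\to C$ be compact, with $H(0,\cdot)$ equal to a constant $x_0$. Suppose that $x\in E$ whenever $x=H(\lambda,x)$ with $\lambda<1$. Then $H(1,\cdot)$ has a fixed point.

**Proof** Suppose that it has none. Then

$$\Sigma=\{x\in C:x=H(\lambda,x)\text{ for some }\lambda\in[0,1]\}$$

is a closed, boundedly compact subset of $E$ containing $x_0$.

By Lemma 1, each point of $\Sigma$ is the centre of an open ball $B$ of radius at most $1$ such that $\mu\le2$ on $B\cap C$. For each integer $n\ge0$, cover the compact set $\{x\in\Sigma:n\le\|x\|\le n+1\}$ by finitely many such balls with centres in that set. Let $\mathcal B$ be the resulting family. Every bounded set meets only finitely many of its members.

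Join two balls $B,B'\in\mathcal B$ by an edge if $B\cap B'\cap C\ne\emptyset$. This graph is locally finite. Let $\mathcal B_0$ be the component of a ball containing $x_0$.

Suppose first that $\mathcal B_0$ is infinite. König's lemma gives distinct balls $B_1,B_2,\dots$ and points $z_k\in B_k\cap B_{k+1}\cap C$. Let $\sigma$ be the polygonal path through $z_1,z_2,\dots$. Since $[z_k,z_{k+1}]\subset B_{k+1}\cap C$, we have $\|\sigma(t)\|\to\infty$ and $\mu(\sigma(t))\le2$. Then $R\circ\sigma$ is a path in $E$ with $\|R\sigma(t)\|\ge\|\sigma(t)\|/2$, contrary to (E2).

Hence $\mathcal B_0$ is finite, and $U=C\cap\bigcup\mathcal B_0$ is bounded and open in $C$. The set $\Sigma\cap U$ is closed, because its complement in $\Sigma$ is $\Sigma\cap\bigcup(\mathcal B\setminus\mathcal B_0)$. Choose a continuous $\theta:C\to[0,1]$ equal to $1$ on $\Sigma\cap U$ and to $0$ outside $U$.

The mapping $x\mapsto H(\theta(x),x)$ has relatively compact range, so Schauder's theorem gives a fixed point $x$, which lies in $\Sigma$. If $x\notin U$, then $x=x_0\in U$, which is absurd. Thus $x\in\Sigma\cap U$ and $x=H(1,x)$, a contradiction. ∎

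**Lemma 3** Let $X$ be uniformly convex and uniformly smooth. If $y\in E$, $0\le\theta<1$ and $p=\pi_C(\theta Jy)$, then

$$\langle Jp,y\rangle>\theta\|y\|^2.$$

**Proof** Put $\phi=Jp-J(\theta y)$. By (ii), $\langle\phi,y-p\rangle\ge0$. Since $\theta y\notin C$, we have $p\ne\theta y$, and so $\langle\phi,p-\theta y\rangle>0$. Adding the two inequalities gives $(1-\theta)\langle\phi,y\rangle>0$. ∎

**Lemma 4** [4] Every noncompact convex subset of a normed space has a relatively closed subset homeomorphic to $[0,\infty)$.

**Lemma 5** [14,15] Let $X$ be reflexive and let $A:C\to X^*$ be continuous and monotone. Suppose that, for some $y_0\in C$, we have $\langle Ax,x-y_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$. Then $VI(C,A)\ne\emptyset$.

## 2 Main results

**Theorem 1** Let $C$ be a nonempty closed convex subset of a real Banach space $X$, with $0\notin C$. The following are equivalent.

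(a) $VI(C,T)\ne\emptyset$ for every continuous $T:C\to X^*$ satisfying (4).

(b) $VI(C,T)\ne\emptyset$ for every Lipschitz $T:C\to X^*$ satisfying (4).

(c) For every continuous $g:C\to C$ there are $x\in C$ and $\lambda\ge1$ with $g(x)=\lambda x$.

(d) Condition (E1) holds.

(e) $C$ is boundedly compact and (E2) holds.

If $X$ is uniformly convex and uniformly smooth, (4) may be replaced by (2) in (a) and (b).

**Proof** Clearly (a) implies (b). Since (2) implies (4), the last sentence will follow once the counterexample in step 1 is made to satisfy (2).

1) *(b) implies (c).*

Suppose that $g$ violates (c). For each $x\in C$, the segment $[x,x-g(x)]$ then misses the origin. Hence some functional of norm one is positive at both $x$ and $x-g(x)$, and the two inequalities persist near $x$. A locally finite, locally Lipschitz partition of unity gives a locally Lipschitz mapping $\Phi:C\to X^*$ with

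$$\|\Phi y\|\le1,\qquad\langle\Phi y,y\rangle>0,\qquad\langle\Phi y,g(y)-y\rangle<0,\quad\forall\,y\in C.\tag{6}$$

For each $x\in C$ choose $r_x\in(0,1]$ such that $\Phi$ is $1/r_x$-Lipschitz on $U_x=\{y\in C:\|y-x\|<r_x\}$. In the uniformly convex and uniformly smooth case, continuity and (6) allow us to require also that

$$\langle\Phi y,J^{-1}(Jy-\beta t\Phi y)\rangle>0,\quad\forall\,y\in U_x,\ 0\le t\le r_x.\tag{7}$$

Define

$$\rho(y)=\tfrac12\sup_{x\in C}\,(r_x-\|y-x\|),\qquad Ty=\rho(y)\Phi y.$$

The function $\rho$ is positive and $\frac12$-Lipschitz. For each $y\in C$ there is $x\in C$ with $\rho(y)<r_x-\|y-x\|$, and this inequality persists on a neighbourhood of $y$. That neighbourhood lies in $U_x$ and $\rho<r_x$ there, so $T$ is $\frac32$-Lipschitz on it. Since $C$ is convex, $T$ is $\frac32$-Lipschitz on $C$.

By (6), $T$ satisfies (4) and $VI(C,T)=\emptyset$. When (7) is imposed, $T$ also satisfies (2).

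2) *(c) implies (d).*

Let $\gamma$ be a path in $E$ without cluster points. For $x\in C$ put

$$\tau(x)=\sup_{t\ge0}\,(t+1)\max\{0,\ 1-(t+1)\|x-\gamma(t)\|\}.$$

Given $x$, there are $\delta>0$ and $t_0$ with $\|x-\gamma(t)\|\ge2\delta$ for $t\ge t_0$. Within distance $\delta$ of $x$, only the values $t\le\max\{t_0,1/\delta\}$ contribute to the supremum. Hence $\tau$ is finite and locally Lipschitz. Moreover, $\tau(\gamma(t))\ge t+1$.

Let $g=\gamma\circ\tau$. If $g(x)=\lambda x$ with $\lambda\ge1$, then $\lambda=1$, because $g(x)$ is visible. Thus $x=\gamma(\tau(x))$, which gives $\tau(x)\ge\tau(x)+1$. Therefore (c) fails.

3) *(d) implies (e).*

Condition (E2) is immediate. Choose $e\in X^*$ with $e\ge1$ on $C$, and consider the convex set $Q=\{x\in K:\langle e,x\rangle=1\}$.

Suppose that $Q$ is not compact. By Lemma 4 there is a path $b$ in $Q$ with no cluster point in $Q$. Inscribe a polygonal path $\sigma$ with $\|\sigma(t)-b(t)\|\to0$. It also lies in $Q$ and has no cluster point there.

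By (E1), there are $t_n\to\infty$ such that $R\sigma(t_n)\to x\in C$. But then

$$\sigma(t_n)=\frac{R\sigma(t_n)}{\langle e,R\sigma(t_n)\rangle}\to\frac{x}{\langle e,x\rangle}\in Q,$$

a contradiction. So $Q$ is compact. Every bounded subset of $C$ lies in a compact set of the form $[1,M]\,Q$, and hence $C$ is boundedly compact.

4) *(e) implies (a).*

Suppose that $T$ is continuous, satisfies (4) and has no solution. For each $x\in C$ some $y\in C$ satisfies $\langle Tx,y-x\rangle<0$, and this persists near $x$. A locally finite partition of unity $\{\psi_i\}$ therefore gives a mapping $g(x)=\sum_i\psi_i(x)y_i$, with $y_i\in C$, such that

$$\langle Tx,g(x)\rangle<\langle Tx,x\rangle,\quad\forall\,x\in C.\tag{8}$$

Fix $x_0\in E$ and put $H(\lambda,x)=R((1-\lambda)x_0+\lambda g(x))$. This mapping takes its values in $E$ and is continuous by Lemma 1. It is compact because $C$ is boundedly compact.

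Lemma 2 gives a point $x=Rg(x)$. Thus $g(x)=sx$ with $s=\mu(g(x))\ge1$, and (4) contradicts (8). ∎

**Theorem 2** Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $X$, with $0\notin C$, and let $\beta>0$. The following are equivalent.

(a) $VI(C,T)\ne\emptyset$ whenever $J-\beta T:C\to X^*$ is compact and (4) holds.

(b) $VI(C,T)\ne\emptyset$ whenever $J-\beta T:C\to X^*$ is compact and (2) holds.

(c) Condition (E2) holds.

**Proof** Since (2) implies (4), (a) implies (b).

1) *(b) implies (c).*

Let $\gamma$ be a path in $E$ with $\|\gamma(t)\|\to\infty$. Choose $0\le t_0<t_1<\cdots$ such that $\|\gamma(t)\|\ge2(n+1)$ for $t\ge t_n$. Let $h$ be the piecewise linear function with $h(n)=t_n$ for $n=0,1,\dots$. Then $y(x)=\gamma(h(\|x\|))$ satisfies $\|y(x)\|\ge2\|x\|$. Define

$$\theta(x)=\frac{\max\{0,\langle Jx,y(x)\rangle\}}{\|y(x)\|^2},\qquad\beta Tx=Jx-\theta(x)Jy(x).\tag{9}$$

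We have $0\le\theta\le\frac12$. The mapping $J-\beta T$ is continuous. It sends $\{x\in C:\|x\|\le n\}$ into the compact set $[0,\frac12]\,J\gamma([0,t_n])$, so it is compact.

Since $J^{-1}(Jx-\beta Tx)=\theta(x)y(x)$, we have

$$\beta\langle Tx,J^{-1}(Jx-\beta Tx)\rangle=\theta(x)\big(\langle Jx,y(x)\rangle-\theta(x)\|y(x)\|^2\big)=0.$$

Thus (2) holds.

If $x$ were a solution, (iii) would give $x=\pi_C(\theta(x)Jy(x))$. Lemma 3 would then give $\langle Jx,y(x)\rangle>\theta(x)\|y(x)\|^2$, contrary to (9). Hence (b) fails.

2) *(c) implies (a).*

Put $H(\lambda,x)=\pi_C(\lambda(Jx-\beta Tx))$. By (i), $H$ is compact, and $H(0,\cdot)=\pi_C0$.

Let $x=H(\lambda,x)$ with $\lambda<1$. By (ii), $x$ minimizes on $C$ the functional

$$\phi=(1-\lambda)Jx+\lambda\beta Tx.$$

By (4), $\langle\phi,x\rangle\ge(1-\lambda)\|x\|^2>0$, so $x\in E$ by (5). Lemma 2 now gives a fixed point of $H(1,\cdot)$, which is a solution by (iii). ∎

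**Corollary 1** Let $C$ be any nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, and let $\beta>0$.

(a) Assertion A holds for all $T$ on $C$ if and only if $0\in C$ or (E2) holds.

(b) It holds with "continuous" in place of "compact" if and only if either $0\in C$, or $C$ is boundedly compact and (E2) holds.

**Proof** The case $0\in C$ was settled in Section 1. Otherwise apply Theorems 1 and 2. Their existence statements do not use (3), and their counterexamples satisfy (3) vacuously. ∎

So continuity guarantees existence only where the origin is already a solution, or where continuity of $J-\beta T$ already implies its compactness.

**Theorem 3** Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $X$, with $0\notin C$. The following are equivalent.

(a) $VI(C,T)\ne\emptyset$ for every continuous monotone $T:C\to X^*$ satisfying (4).

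(b) Every convex $C^1$ function $f:X\to\mathbb R$ with a global minimum at the origin attains its infimum on $C$.

(c) Condition (E3) holds.

If $X$ is a Hilbert space, (4) may be replaced by (2) in (a).

**Proof** 1) *(a) implies (b).*

The derivative $f'$ is continuous and monotone, and $\langle f'(x),x\rangle\ge f(x)-f(0)\ge0$. Every point of $VI(C,f')$ minimizes $f$ on $C$.

2) *(b) implies (c).*

Let $\{x_n\}$ and $d$ violate (E3). If $d=0$, pass to a basic subsequence. This is possible because every normalized weakly null sequence has one [16]. Let $D_n$ be the closed convex cone generated by $\{x_k:k\ge n\}$. We claim that $\bigcap_nD_n\subset[0,\infty)d$.

For $d=0$, this holds because the closed spans of the tails of a basic sequence intersect in $\{0\}$. Let $d\ne0$ and $y\notin[0,\infty)d$. The segment $[d,-y]$ misses the origin, so some $\phi\in X^*$ satisfies $\langle\phi,d\rangle>0>\langle\phi,y\rangle$. For large $n$ we have $\phi\ge0$ on $D_n$, and hence $y\notin D_n$. The claim follows, and it gives

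$$C\cap\bigcap_nD_n=\emptyset.\tag{10}$$

Put $\varepsilon_n=2^{-n}/\max\{1,\|x_1\|^2,\dots,\|x_n\|^2\}$ and

$$f(x)=\tfrac12\sum_{n\ge1}\varepsilon_n\operatorname{dist}(x,D_n)^2.$$

Let $P_n$ be the metric projection onto $D_n$. The derivative of $\frac12\operatorname{dist}(\cdot,D_n)^2$ at $x$ is $J(x-P_nx)$, which is continuous in $x$ and has norm at most $\|x\|$. Hence $f$ is a nonnegative convex $C^1$ function with $f(0)=0$.

By (10), $f>0$ on $C$. Since $x_k\in D_n$ for $n\le k$, we have $f(x_k)\le2^{-k}$. So the infimum of $f$ on $C$ is not attained.

In a Hilbert space, put $\beta T=f'=\sum_n\varepsilon_n(I-P_n)$. Since the $D_n$ are cones and $\sum_n\varepsilon_n\le1$,

$$\langle\beta Tx,x\rangle=\sum_n\varepsilon_n\|x-P_nx\|^2\ge\|\beta Tx\|^2.$$

Thus this monotone operator without solutions also satisfies (2).

3) *(c) implies (a).*

By monotonicity of $T$, the operator $T+J/n$ satisfies the hypothesis of Lemma 5. Choose $x_n\in VI(C,T+J/n)$. By (4) and (5), $x_n\in E$. For $y\in C$,

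$$\langle Ty,y-x_n\rangle\ge\langle Tx_n,y-x_n\rangle\ge\frac{\|x_n\|^2-\|x_n\|\|y\|}{n}\ge-\frac{\|y\|^2}{4n}.$$

Together with $\langle Ty,y\rangle\ge0$, this yields

$$\langle Ty,y-\theta x_n\rangle\ge-\frac{\|y\|^2}{4n},\quad\forall\,\theta\in[0,1].\tag{11}$$

We can choose $\theta_n\in[0,1]$ so that a subsequence of $\{\theta_nx_n\}$ converges weakly to some $z\in C$. If $\{x_n\}$ has a bounded subsequence, take $\theta_n=1$. Otherwise, pass to a subsequence with $x_n/\|x_n\|\to d$ weakly. By (E3), $sd\in C$ for some $s>0$, and we take $\theta_n=s/\|x_n\|$ for large $n$.

Now (11) gives $\langle Ty,y-z\rangle\ge0$ for all $y\in C$. Replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$. This shows that $z\in VI(C,T)$. ∎

**Corollary 2** Let $C$ be a nonempty closed convex subset of a Hilbert space $X$, with $0\notin C$. Consider mappings $S:C\to X$ with $\|Sx\|\le\|x\|$ on $C$. The equation $\|Sx-x\|=\operatorname{dist}(Sx,C)$ has a solution in $C$

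(a) for all such continuous $S$ if and only if (E1) holds;

(b) for all such compact $S$ if and only if (E2) holds;

(c) for all such nonexpansive $S$ if and only if (E3) holds.

**Proof** The solutions are the points of $VI(C,I-S)$. The operator $I-S$ satisfies (4), and it is monotone when $S$ is nonexpansive. This gives sufficiency.

For necessity, take $S=I-T$ in the three counterexamples, with $\beta=1$. Condition (2) reads $\|Sx\|^2\le\langle x,Sx\rangle$, so $\|Sx\|\le\|x\|$. In the third case $S$ is a convex combination of $I$ and the projections $P_n$, and is therefore nonexpansive. ∎

**Remark 1** In a uniformly convex and uniformly smooth space,

$$E\text{ relatively compact}\ \Longrightarrow\ \text{(E1)}\ \Longrightarrow\ \text{(E2)}\ \Longrightarrow\ \text{(E3)}.$$

Only the last implication needs an argument. If (E3) fails, let $\sigma$ be the polygonal path through the points $x_k$ in step 2 of the proof of Theorem 3. The path $R\circ\sigma$ eventually stays in each $C\cap D_n$. By (10) and reflexivity, it tends to infinity in norm.

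The following examples show that none of the three implications can be reversed.

**Example 1** Let $C$ be a closed ball of positive radius in an infinite-dimensional space, with $0\notin C$. Condition (E2) holds because $C$ is bounded. Condition (E1) fails by Theorem 1, because $C$ is not compact.

**Example 2** In Euclidean $\mathbb R^3$, let $L=\{(s,u,v):s,u\ge0,\ u^2+v^2\le2su\}$ and

$$C=\{(s,u,v)\in L: s\ge1,\ v^2\le2u(s-1)\}.$$

The cone $L$ and the set $C$ are closed and convex. Let $(s,u,v)\in L\setminus\{0\}$ and $\lambda>0$. Then $\lambda(s,u,v)\in C$ exactly when

$$\lambda s\ge1\quad\text{and}\quad\lambda(2su-v^2)\ge2u.$$

Since $s>0$ and $2su-v^2\ge u^2$, both inequalities hold for large $\lambda$. Hence $K=L\setminus\{0\}$. Every limit $d$ in (E3) is a unit vector of $L$, so (E3) holds.

The same inequalities show that $\gamma(t)=(1+t^2,2,2t)$ is a path in $E$, so (E2) fails. On this set, (2) guarantees a solution for continuous monotone operators, but Assertion A is false.

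**Example 3** Let $D$ be the closed unit disc in $\mathbb R^2$. Using the chords of disjoint arcs, choose affine functions $\ell_n$, $n\ge1$, such that the caps $G_n=\{b\in D:\ell_n(b)>0\}$ are pairwise disjoint and $\max_D\ell_n=n/(n+1)$. Put

$$m(b)=\inf_n\min\{1,1-\ell_n(b)\},\qquad C=\{(s,sb):b\in D,\ s\,m(b)\ge1\}\subset\mathbb R^3.$$

Then $m=1$ outside the caps, and the minimum of $m$ on $G_n$ is $1/(n+1)$. Each function $s(1-\ell_n(b))$ is linear in $(s,sb)$. So $C$ is the intersection of a closed circular cone with closed half-spaces, and it is closed and convex. Its visible part

$$E=\{(1,b)/m(b):b\in D\}$$

is unbounded.

Suppose that a path $(s(t),s(t)b(t))$ in $E$ tends to infinity. Then $b(\cdot)$ is continuous and $m(b(t))\to0$, so $b(t)$ eventually lies in $\bigcup_nG_n$. The caps are disjoint and open in $D$, so $b(t)$ eventually stays in a single cap $G_n$. There $m\ge1/(n+1)$, a contradiction.

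Hence (E2) holds, and so does (E1) by Theorem 1. Every continuous operator satisfying (4) has a solution on this set.

**Remark 2** The conclusion of Example 3 cannot be obtained by bounding the solutions of $x=\pi_C(\lambda(Jx-\beta Tx))$, $0\le\lambda<1$. Whenever $E$ is unbounded, these solutions form an unbounded set for some $T$ that satisfies (2) and has $J-\beta T$ compact.

To see this, take $y_n\in E$ with $\|y_n\|\to\infty$, and put $p_n=\pi_C(\frac12Jy_n)$. Lemma 3 gives $\langle Jp_n,y_n\rangle>\frac12\|y_n\|^2$. In particular $\|p_n\|\to\infty$, and we may assume that $\|p_{n+1}\|>\|p_n\|+2$.

Choose $\theta_n>\frac12$ and a ball about $p_n$, of radius at most $1$, on which $\langle Jx,y_n\rangle\ge\theta_n\|y_n\|^2$. Let $\psi_n:C\to[0,1]$ be continuous, equal to $1$ at $p_n$ and equal to $0$ outside this ball. Then

$$\beta Tx=Jx-\sum_n\psi_n(x)\theta_nJy_n$$

satisfies (2), and $J-\beta T$ is compact. Each $p_n$ solves the equation above with $\lambda=1/(2\theta_n)<1$.
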